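# When does normalization improve an associated-kernel density estimator on the half-line?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associated-kernel density estimator is normalized by dividing it by its total mass. We ask for which kernels this step is *safe*, meaning that it increases the leading term of the mean integrated squared error (MISE) for no density. We work on the half-line, with twice differentiable densities satisfying a tail condition, and with kernels whose mean shift and variance are asymptotically $ha(x)$ and $hb(x)$, where $b(0)=0$. Under regularity conditions, and for bandwidths including those of optimal order, safety forces $D=a-b'/2$ to be nonnegative and nondecreasing. When $D$ is nonnegative and concave, safety holds if and only if $D(R)/R$ is at most the second eigenvalue of a Sturm–Liouville problem on $(0,R)$, for every $R$. This follows from a sharp inequality extending the radial Nash inequality in the plane. For gamma kernels with shape $x/h+c$, the condition reads $1/2\le c\le 1/2+j_{1,1}^2/4\approx4.17$, where $j_{1,1}$ is the first positive zero of the Bessel function $J_1$. Normalization is thus safe for the standard gamma kernel and unsafe for the modified one. The lognormal and Weibull kernels are settled for densities vanishing at the origin.

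*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 26D10, 34B24.

*Keywords and phrases:* Asymmetric kernel, Nash inequality, normalizing constant, risk comparison, Sturm–Liouville eigenvalue.

## 1. Introduction

Associated kernels change shape with the target point so as to respect the support of the probability density function (pdf) being estimated. For positive data, see Chen [3] for the standard and modified gamma kernels, Jin and Kawczak [10] and Libengué Dobélé-Kpoka and Kokonendji [13] for lognormal kernels, and Hirukawa and Sakudo [9] for generalized gamma kernels. Ouimet [14] gives recent risk bounds for the unnormalized gamma estimator.

Let $X_1,\dots,X_n$ be independent with pdf $f$ on $(0,\infty)$. For a target $x>0$ and a bandwidth $h$, let $K_{x,h}$ be the pdf of a positive random variable $Z_{x,h}$ concentrated near $x$. The unnormalized estimator, its mass and the normalized estimator are

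$$
\widetilde f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad C_{n,h}=\int_0^\infty\widetilde f_{n,h}(x)\,dx,\qquad \widehat f_{n,h}=\frac{\widetilde f_{n,h}}{C_{n,h}}.
$$

Division by $C_{n,h}$ was considered by Gouriéroux and Monfort [8] for beta kernels, by Cherfaoui et al. [4] for gamma kernels in small samples, and by Esstafa et al. [6] for discrete kernels. It differs from the additive corrections of Glad et al. [7].

Our starting point is Esstafa, Kokonendji and Ngô [5], who study the convergence of $C_{n,h}$ to 1 and argue in favour of $\widehat f_{n,h}$. Their Proposition 3.9 states, for compact supports, that for each fixed $\varepsilon>0$ one eventually has

$$
\mathrm{MISE}(\widehat f_{n,h})<\mathrm{MISE}(\widetilde f_{n,h})+\varepsilon .
$$

When both risks tend to zero, this leaves the sign of their difference open. We therefore ask: *for which kernels is normalization asymptotically no worse, whatever the density?*

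Renormalization is known to change a leading bias $\beta$ into $\beta-f\int\beta$; see Jones et al. [11, 12] in the context of multiplicative bias correction. The difficulty is to decide when this reduces the $L^2$ norm for all $f$ at once. We reduce that question to a functional inequality and, under a concavity condition on the kernel, find its best constant.

One special case of the inequality is the radial, two-dimensional case of the sharp Nash inequality of Carlen and Loss [2]. The idea that a Neumann eigenvalue governs such a constant is theirs; Carlen and Lieb [1] give weighted versions. Our inequality has two further terms, of opposite signs, which come from the mass lost by the kernel. To our knowledge, it and the resulting criterion are new. Our risk comparisons are asymptotic, for fixed $f$ and squared $L^2$ loss.

Section 2 gives the assumptions and examples, and Section 3 states the results. Section 4 computes some asymptotic efficiencies. The longer proofs are collected in Section 5.

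## 2. Assumptions and settings

Throughout, $0<h\le1$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. The letter $M$ denotes finite constants which may depend on $f$ and on the kernel, but not on $n,h,x,y$.

**(A0)** The pdf $f$ belongs to $C^2[0,\infty)$ and, for some $\eta\in(0,1]$,
$$|f^{(j)}(x)|\le M(1+x)^{-1-\eta-j},\qquad j=0,1,2.$$

We write $\mathcal F$ for the class of these densities.

**(A1)** For every $x>0$, as $h\to0$,
$$h^{-1}\mathbb E[Z_{x,h}-x]\to a(x),\qquad h^{-1}\mathbb E[(Z_{x,h}-x)^2]\to b(x)>0.$$
Here $b\in C^1[0,\infty)$ and $b(0)=0$. The function $D=a-b'/2$ belongs to $C^1(0,\infty)$, with $D'$ integrable on $(0,1)$ and bounded on $[1,\infty)$. Moreover, $W=(1+Z_{x,h})/(1+x)$ satisfies
$$|\mathbb E W-1|\le Mh,\qquad \mathbb E[(W-1)^4(1+W^{-2})]\le Mh^2. \tag{2.1}$$

Put $w_h(y)=\int_0^\infty K_{x,h}(y)\,dx$, so that $C_{n,h}=n^{-1}\sum_iw_h(X_i)$. The last assumption controls the random terms.

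**(A2)** One has $0<w_h\le M$ and $v_h:=\int_0^\infty\mathbb E[K_{x,h}^2(X_1)]\,dx\le M/h$. For all large $n$ and all $h$,
$$\mathbb E\big[\|\widehat f_{n,h}\|^4\,\mathbf 1_{\{C_{n,h}<1/2\}}\big]\le Mh^{-M}.$$

**Example 2.1.**

1. *Gamma kernels and their power transforms.* Fix $q\in(0,1]$ and $c\in\mathbb R$. Let $\rho:[0,\infty)\to[1/q,\infty)$ be continuous, with $\rho(s)=s+c$ for large $s$. Put $Z_{x,h}=(hY)^{1/q}$, where $Y$ is gamma with shape $\rho(x^q/h)$ and unit scale. We check in Section 5 that (A1) and (A2) hold for every $f\in\mathcal F$, with
$$b(x)=q^{-2}x^{2-q},\qquad D(x)=q^{-2}\,(cq-1/2)\,x^{1-q}. \tag{2.2}$$
For $q=1$ we speak of a *gamma kernel with shift $c$*. The standard kernel of [3] has $\rho(s)=s+1$, so $c=1$. The modified kernel has $\rho(s)=1+s^2/4$ for $s<2$ and $\rho(s)=s$ otherwise, so $c=0$.

2. *Lognormal kernel.* Let $Z_{x,h}=x\xi$ with $\log\xi\sim\mathcal N(h,h)$; our $h$ is the square of the bandwidth in [5]. Since $|W-1|\le|\xi-1|$ and $W\ge\min(1,\xi)$, (A1) holds with $a(x)=3x/2$, $b(x)=x^2$ and $D(x)=x/2$. Also,
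$$w_h\equiv e^{-h/2}>1/2,\qquad v_h=\frac{e^{-3h/4}}{2\sqrt{\pi h}}\,\mathbb E[1/X_1].$$
Hence (A2) holds for $f\in\mathcal F$ with $f(0)=0$. If $f(0)>0$, both estimators have infinite MISE.

## 3. Results on the effect of normalization

### 3.1. Difference of the integrated squared errors

Define $Lf=af'+bf''/2$ and the signed measure
$$\mu=D(0)\,\delta_0+D'(x)\,dx,$$
so that $\mu([0,R])=D(R)$. We write $\mu(g)$ for $\int g\,d\mu$. The following lemma shows that $\mu$ describes where mass is lost.

**Lemma 3.1.** *Under (A0) and (A1), $|\mathbb E\widetilde f_{n,h}(x)-f(x)|\le Mh(1+x)^{-1-\eta}$, and $h^{-1}(\mathbb E\widetilde f_{n,h}-f)\to Lf$ in $L^1$ and $L^2$ as $h\to0$. Furthermore,*
$$\mathbb EC_{n,h}=1-h\mu(f)+o(h),\qquad -2\langle Lf,f\rangle=\int_0^\infty bf'^2+\mu(f^2).$$

*Proof.* With $Z=Z_{x,h}$, we have $\mathbb E\widetilde f_{n,h}(x)=\mathbb Ef(Z)$. Let $T=f(Z)-f(x)-f'(x)(Z-x)$. Use Taylor's formula when $W\ge1/2$, and bound the three terms separately when $W<1/2$. This gives
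$$|T|\le M(1+x)^{-1-\eta}\{(W-1)^2+(W-1)^4W^{-2}\},$$
and the first claim follows from (2.1).

For fixed $x$ and $\varepsilon>0$,
$$|T-f''(x)(Z-x)^2/2|\le\varepsilon(Z-x)^2+M_{\varepsilon,x}(Z-x)^4 .$$
So the convergence to $Lf$ holds pointwise, and then in $L^1$ and $L^2$ by domination. Finally, write $Lf=(bf')'/2+Df'$ and integrate by parts against $1$ and $f$. The boundary terms at infinity vanish, because $b\le M(1+x)^2$ and $|D|\le M(1+x)$. $\square$

Now set
$$G(f)=\int_0^\infty bf'^2+\mu(f^2)-\mu(f)\|f\|^2$$
and
$$\Delta(f)=\|Lf+\mu(f)f\|^2-\|Lf\|^2=-\mu(f)\,G(f). \tag{3.1}$$

**Theorem 3.2.** *Assume (A0)–(A2). Let $H_n$ be finite deterministic sets of bandwidths such that*
$$\max H_n\to0,\qquad \frac{n(\min H_n)^2}{\#H_n+\log n}\to\infty .$$
*Then*
$$\mathbb E\max_{h\in H_n}\left|\frac{\|\widehat f_{n,h}-f\|^2-\|\widetilde f_{n,h}-f\|^2}{h^2}-\Delta(f)\right|\longrightarrow0 .$$

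The proof is in Section 5. The theorem covers the usual optimal order $h\asymp n^{-2/5}$, at which $h^2$ is the order of the MISE itself. It also covers any data-driven choice from $H_n$, such as cross-validation.

If $\Delta(f)<0$, the normalized estimator has the smaller MISE for large $n$, and the smaller integrated squared error with probability tending to one. If $\Delta(f)>0$, both conclusions are reversed.

**Definition 3.3.** Normalization is *safe* for a kernel satisfying (A1) if $\Delta(f)\le0$ for every $f\in\mathcal F$.

### 3.2. A sharp inequality and the criterion for safety

Suppose that $D$ is nonnegative and concave. Then $k=D'$ is nonnegative and nonincreasing. For an interval $I$, put $Q_I(u)=\int_I(bu'^2+ku^2)$, and define
$$\lambda(R)=\inf_V\ \max_{u\in V\setminus\{0\}}\frac{Q_{(0,R)}(u)}{\int_0^Ru^2}. \tag{3.2}$$
Here $V$ ranges over the two-dimensional spaces of Lipschitz functions on $[0,R]$ that vanish near $0$. Thus $\lambda(R)$ is the second min–max eigenvalue of $u\mapsto-(bu')'+ku$, with a Neumann condition at $R$.

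The next theorem, proved in Section 5, is the main step.

**Theorem 3.4.** *Let $b$ and $D$ be as in (A1), with $D$ nonnegative and concave. Then*
$$\inf_{f\in\mathcal F}\frac{4\,G(f)}{\|f\|^4}=\inf_{R>0}\{R\lambda(R)-D(R)\}=:\Theta\in[-\infty,\infty).$$

For $b(x)=x$ and $D=0$, this says $\int xf'^2\ge(j_{1,1}^2/16)\|f\|^4$. That is the inequality of [2] for the function $z\mapsto f(\pi|z|^2)$ on $\mathbb R^2$.

**Theorem 3.5.** *Assume (A1).*

*(i) If normalization is safe, then $D$ is nonnegative and nondecreasing.*

*(ii) Suppose that $D$ is nonnegative and concave. Then normalization is safe if and only if*
$$D(R)\le R\,\lambda(R)\quad\text{for every }R>0. \tag{3.3}$$
*In that case, $\Delta(f)\le-\frac14\Theta\,\mu(f)\|f\|^4$ for every $f\in\mathcal F$.*

*Proof.* (i) If the conclusion fails, $\mu$ is not a nonnegative measure. Then $\mu(f_0)<0$ for some smooth pdf $f_0$ with compact support in $[0,\infty)$. Take a smooth $\psi\not\equiv0$ with compact support in $\{x>0:f_0(x)>0\}$, and put
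$$f_j(x)=f_0(x)+j^{-3/2}\{\psi(x)\sin(jx)\}'.$$
For large $j$ we have $f_j\in\mathcal F$. Moreover, $f_j\to f_0$ uniformly, while $\int bf_j'^2\to\infty$. By (3.1), $\Delta(f_j)\to+\infty$.

(ii) Here $\mu\ge0$, and (3.3) means $\Theta\ge0$. If it holds, Theorem 3.4 and (3.1) give the stated bound. If it fails, then $G(f)<0$ for some $f\in\mathcal F$. The definition of $G$ then forces $\mu(f)>0$, so that $\Delta(f)>0$. $\square$

### 3.3. Gamma, lognormal and Weibull kernels

For power-law coefficients the criterion can be solved. A common positive factor in $b$ and $D$ does not affect safety, so the next result covers all of Example 2.1. Its proof is in Section 5.

**Proposition 3.6.** *Assume (A1) with $b(x)=x^p$ and $D(x)=\kappa x^{p-1}$, where $1\le p\le2$. Normalization is safe if and only if $0\le\kappa\le\kappa_p$, where*
$$\kappa_1=j_{1,1}^2/4,\qquad\kappa_2=\infty .$$
*For $1<p<2$, the threshold is positive and finite. To describe it, put $q=2-p$ and $\nu=q^{-1}\sqrt{(p-1)^2+4(p-1)\kappa}$. Let $z(\kappa)$ be the first root of*
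$$qzJ_\nu'(z)=(p-1)J_\nu(z) \tag{3.4}$$
*beyond the first positive zero of $J_\nu$. Then $\kappa_p$ is the largest solution of $4\kappa=q^2z(\kappa)^2$.*

For $p=1$, the proof gives $\Theta=j_{1,1}^2/4-\kappa$. With (2.2) and (3.1), we obtain the following.

**Corollary 3.7.** *(i) For a gamma kernel with shift $c$, normalization is safe if and only if*
$$\frac12\le c\le c^*:=\frac12+\frac{j_{1,1}^2}{4}\approx4.1705 .$$
*In this range, every $f\in\mathcal F$ satisfies*
$$\Delta(f)\le-\tfrac14\,(c-\tfrac12)(c^*-c)\,f(0)\,\|f\|^4 .$$

*(ii) For the lognormal kernel, $\Delta(f)=-\frac12\int_0^\infty x^2f'^2<0$ for every $f\in\mathcal F$.*

So, for the bandwidths of Theorem 3.2, normalization strictly improves the standard gamma estimator at every $f\in\mathcal F$ with $f(0)>0$. When $f(0)=0$, it leaves the leading term unchanged. It strictly improves the lognormal estimator at every $f\in\mathcal F$ for which the MISE is finite.

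The Weibull kernel of [5] is given by $Z_{x,h}=xE^h$, with $E$ standard exponential, and has $C_{n,h}=\Gamma(1-h)$ for $h<1$. Its mean shift is of larger order than its variance, so (A1) fails. We treat it directly in Section 5. Let $\gamma$ be Euler's constant and $\zeta=\pi^2/6$.

**Proposition 3.8.** *For the Weibull kernel, let $f\in\mathcal F$ satisfy $f(0)=0$, and put $I=\int_0^\infty x^2f'^2$ and $S=\mathbb E[1/X_1]$. As $h\to0$, uniformly in $n$,*
$$\mathrm{MISE}(\widetilde f_{n,h})=\Big(\gamma^2Ih^2+\frac S{4nh}\Big)\{1+o(1)\},$$
$$\mathrm{MISE}(\widehat f_{n,h})-\mathrm{MISE}(\widetilde f_{n,h})=\gamma(\zeta-\gamma^2)Ih^3-\frac{\gamma S}{2n}+o\Big(h^3+\frac1n\Big).$$

The leading expression in the first line is minimized at $h_0=\{S/(8\gamma^2In)\}^{1/3}$. For $h\sim\tau h_0$, the difference of the risks is
$$\frac{S}{8\gamma n}\{\tau^3(\zeta-\gamma^2)-4\gamma^2+o(1)\}.$$
Its sign changes at $\tau=\{4\gamma^2/(\zeta-\gamma^2)\}^{1/3}\approx1.0053$, whatever $f$ is. Normalization therefore helps at $h_0$ and hurts at $1.01\,h_0$. In both cases the effect is of smaller order than the MISE.

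## 4. Illustrative efficiencies

For gamma kernels with $q=1$, one has $\sqrt h\,v_h\to v=(2\sqrt\pi)^{-1}\int x^{-1/2}f$; see [3]. For the lognormal kernel with $f(0)=0$, the corresponding limit $v$ is read off Example 2.1. If $h\sim\tau n^{-2/5}$, Lemma 3.1 gives
$$n^{4/5}\,\mathrm{MISE}(\widetilde f_{n,h})\to\tau^2\|Lf\|^2+v\tau^{-1/2}.$$
By Theorem 3.2, the same holds for $\widehat f_{n,h}$ with $\|Lf\|^2$ multiplied by $r(f)=1+\Delta(f)/\|Lf\|^2$. After each limit is minimized over $\tau$, their ratio is $r(f)^{1/5}$. The values in Table 1 come from direct integration.

**Table 1.** *Asymptotic ratios, normalized over unnormalized.*

| Kernel | Density | Squared bias, $r(f)$ | Optimized MISE, $r(f)^{1/5}$ |
|---|---|---|---|
| Standard gamma | $e^{-x}$ | $1/5$ | 0.725 |
| Standard gamma | half-normal | $1-16(2\sqrt2-1)/(15\pi)$ | 0.824 |
| Modified gamma | $e^{-x}$ | $1$ | 1 |
| Modified gamma | half-normal | $1+16/(7\pi)$ | 1.116 |
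| Lognormal | $xe^{-x}$ | $5/9$ | 0.889 |

Although $C_{n,h}\to1$, the relative effect of dividing by it persists. For half-normal data, it lowers the optimized risk of the standard gamma estimator by about 18% and raises that of the modified one by about 12%.

## 5. Proofs of Theorems 3.2 and 3.4, of Propositions 3.6 and 3.8, and of Example 2.1

**Proof of Theorem 3.2.** We drop the indices $n,h$, and take all maxima over $H_n$. Put $h_*=\min H_n$ and $e=1/C-1$. Then
$$d_h:=\|\widehat f-f\|^2-\|\widetilde f-f\|^2=e^2\|\widetilde f\|^2+2e\,\langle\widetilde f,\widetilde f-f\rangle. \tag{5.1}$$

Choose $\delta_n\to0$ with $nh_*^2\delta_n^2/\log n\to\infty$. Let $\Omega_n$ be the event that $|C-\mathbb EC|\le\delta_nh$ for all $h\in H_n$. The contribution of $X_1$ to $C-\mathbb EC$ is $O(1/n)=o(\delta_nh_*)$. So Hoeffding's inequality gives, for large $n$,
$$\mathbb P(\Omega_n^c\mid X_1)\le\pi_n:=2\,\#H_n\exp(-nh_*^2\delta_n^2/M).$$
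Eventually $\#H_n\le n$ and $h_*\ge n^{-1/2}$, and $\pi_n$ decays faster than every power of $n$.

*On $\Omega_n$.* By Lemma 3.1, $\max|e/h-\mu(f)|$ is bounded by a deterministic sequence tending to zero. Let $U=\widetilde f-\mathbb E\widetilde f$. We have $\mathbb E\|U\|^2\le v_h/n$. Since $\int f(x)K_{x,h}(y)\,dx\le Mw_h(y)\le M$, we also have $\mathbb E\langle f,U\rangle^2\le M/n$. Hence
$$\mathbb E\max\frac{\|U\|^2}{h}+\mathbb E\max\frac{\langle f,U\rangle^2}{h^2}\le\frac{M\,\#H_n}{nh_*^2}\to0 .$$
Now use Lemma 3.1 and the decomposition
$$\langle\widetilde f,\widetilde f-f\rangle=\|\widetilde f-f\|^2+\langle f,\mathbb E\widetilde f-f\rangle+\langle f,U\rangle.$$
They give
$$\mathbb E\max\big|\|\widetilde f\|^2-\|f\|^2\big|\to0,\qquad\mathbb E\max\big|h^{-1}\langle\widetilde f,\widetilde f-f\rangle-\langle f,Lf\rangle\big|\to0.$$
By (5.1) and (3.1), $\mathbb E[\mathbf 1_{\Omega_n}\max|h^{-2}d_h-\Delta(f)|]\to0$.

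*Off $\Omega_n$.* We have
$$|d_h|\le M\big(1+\|\widetilde f\|^2+\|\widehat f\|^2\mathbf 1_{\{C<1/2\}}\big).$$
By convexity and exchangeability,
$$\mathbb E[\|\widetilde f\|^2\mathbf 1_{\Omega_n^c}]\le\mathbb E[\|K_{\cdot,h}(X_1)\|^2\mathbf 1_{\Omega_n^c}]\le v_h\pi_n.$$
By (A2) and the Cauchy–Schwarz inequality, the last term contributes at most $Mh^{-M}\pi_n^{1/2}$. These bounds still tend to zero after division by $h^2$ and summation over $H_n$. $\square$

The next two proofs use the following lemma.

**Lemma 5.1.** *In the setting of Theorem 3.4, let $u$ be bounded on $(0,R]$ and Lipschitz away from $0$, with $u(r)=0$ for some $r\in(0,R)$. Suppose that on each of $I=(0,r)$ and $I=(r,R)$ we have $u\not\equiv0$ and $Q_I(u)\le\alpha\int_Iu^2$. Then $\lambda(R)\le\alpha$.*

*Proof.* Let $\chi_\varepsilon$ equal $0$ on $[0,\varepsilon^2]$, $\log(x/\varepsilon^2)/\log(1/\varepsilon)$ on $[\varepsilon^2,\varepsilon]$, and $1$ afterwards. Since $b(x)\le Mx$ near $0$, we have $\int b\chi_\varepsilon'^2\le M/\log(1/\varepsilon)\to0$. Hence $Q_{(0,r)}(\chi_\varepsilon u)\to Q_{(0,r)}(u)$, and $\chi_\varepsilon u\to u$ in $L^2$. In (3.2), take the span of $\chi_\varepsilon u\mathbf 1_{[0,r]}$ and $u\mathbf 1_{[r,R]}$, and let $\varepsilon\to0$. $\square$

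**Proof of Theorem 3.4.** To a density $f$ associate $u=2f/\|f\|^2-1$. Direct substitution gives
$$u\ge-1,\qquad\int_0^\infty(u^2-1)=0,\qquad\frac{4G(f)}{\|f\|^4}=\int_0^\infty bu'^2+\mu(u^2-1). \tag{5.2}$$

*Lower bound.* Let $f\in\mathcal F$. Since $\max f\ge\|f\|^2$, the function $u$ takes positive values, and it tends to $-1$ at infinity. Let $r>0$ be its largest zero, so that $-1\le u<0$ on $(r,\infty)$. Define
$$\alpha=\frac{Q_{(0,r)}(u)}{\int_0^ru^2},\qquad\beta(R)=\frac{Q_{(r,R)}(u)}{\int_r^Ru^2}\quad(R>r).$$
As $k$ is nonincreasing and $u$ is not constant on $(0,r)$, we have $\alpha>k(r)$.

The function $\beta$ is continuous. It tends to infinity as $R\downarrow r$, because $\int_r^Ru^2\le(R-r)^2\int_r^Ru'^2$. It tends to $k(\infty)<\alpha$ as $R\to\infty$, because $\int bu'^2<\infty$ and $u^2\to1$. So we may fix $R$ with $\beta(R)=\alpha$. Then $Q_{(0,R)}(u)=\alpha\int_0^Ru^2$, and Lemma 5.1 gives $\alpha\ge\lambda(R)$.

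Subtract $\alpha\int(u^2-1)=0$ in (5.2) and split the integral at $R$:
$$
\begin{aligned}
\frac{4G(f)}{\|f\|^4}&=D(0)\{u(0)^2-1\}+\int_0^\infty\{bu'^2+(k-\alpha)(u^2-1)\}\\
&=\alpha R-D(R)+D(0)u(0)^2+\int_R^\infty\{bu'^2+(\alpha-k)(1-u^2)\}.
\end{aligned}
$$
On $(R,\infty)$ we have $k<\alpha$ and $u^2\le1$, so the last two terms are nonnegative. The expression is therefore at least $R\lambda(R)-D(R)\ge\Theta$.

*Upper bound.* Fix $R>0$ and $\lambda'>\lambda(R)$. Choose $V$ in (3.2) on which the quotient is less than $\lambda'$. Its elements all vanish on some $[0,\varepsilon]$. Consider the regular problem
$$-(b\phi')'+k\phi=\alpha\phi\ \text{ on }[\varepsilon,R],\qquad\phi(\varepsilon)=\phi'(R)=0 .$$
By the min–max principle, its second eigenvalue satisfies $\alpha<\lambda'$. By Sturm's oscillation theorem [15], the corresponding eigenfunction has exactly one zero $r$ in $(\varepsilon,R)$, and this zero is simple. Normalize it by $\phi(R)=-1$, so that $\phi>0$ on $(\varepsilon,r)$ and $\phi<0$ on $(r,R]$.

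We claim that $\phi\ge-1$ on $[r,R]$. There $(b\phi')'=(k-\alpha)\phi$ can change sign only from negative to positive, since $k$ is nonincreasing. So $b\phi'$ attains its maximum over $[r,R]$ at an endpoint. As $\phi'(r)<0$ and $\phi'(R)=0$, we get $\phi'\le0$, which proves the claim.

Define
$$u=0\ \text{on }[0,\varepsilon],\qquad u=\theta\phi\ \text{on }[\varepsilon,r],\qquad u=\phi\ \text{on }[r,R],\qquad u=-1\ \text{on }[R,\infty).$$
Since $\int_r^R\phi^2<R$, we can choose $\theta>0$ such that $\int_0^Ru^2=R$. Then $f=(1+u)/\int(1+u)$ is a compactly supported Lipschitz pdf, and $2f/\|f\|^2-1=u$. Integration by parts on $[\varepsilon,r]$ and on $[r,R]$ gives $Q_{(0,R)}(u)=\alpha R$. As $u(0)=0$, (5.2) yields
$$4G(f)/\|f\|^4=\alpha R-D(R)<\lambda'R-D(R).$$

Finally, extend $f$ by a constant to the left of $0$, mollify, and rescale to unit mass on $[0,\infty)$. The resulting elements of $\mathcal F$ converge to $f$ uniformly and in $H^1$, with uniformly bounded supports. Their ratios $4G/\|\cdot\|^4$ thus converge to that of $f$. Let $\lambda'\downarrow\lambda(R)$ and take the infimum over $R$. $\square$

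**Proof of Proposition 3.6.** Theorem 3.5(i) excludes $\kappa<0$. For $\kappa\ge0$, the function $D$ is nonnegative and concave. If $p=2$, then $k\equiv\kappa$, so $\lambda(R)\ge\kappa$ and (3.3) holds.

Let $1\le p<2$, and define $q$, $\nu$ and $z=z(\kappa)$ as in the statement. Write $\ell(\kappa)=\lambda(1)$. Scaling gives $\lambda(R)=R^{p-2}\ell(\kappa)$, so (3.3) is equivalent to $\ell(\kappa)\ge\kappa$.

We claim that $\ell(\kappa)$ equals $\alpha:=q^2z^2/4$. The positive roots of (3.4) are the critical points of $t^{-(p-1)/q}J_\nu(t)$. By Rolle's theorem, $z$ lies between the first two positive zeros of $J_\nu$. By Bessel's equation,
$$\phi(x)=x^{(1-p)/2}J_\nu(zx^{q/2})$$
solves $-(b\phi')'+k\phi=\alpha\phi$. It satisfies $\phi'(1)=0$ and has exactly one zero $r$ in $(0,1]$, which is simple.

Near $0$, $\phi$ is bounded, with $\phi'=O(1/x)$ if $p>1$ and $\phi'=O(1)$ if $p=1$. Thus $Q_{(0,1)}(\phi)<\infty$, and $b\phi\phi'\to0$ at $0$. Integration by parts and Lemma 5.1 give $\ell(\kappa)\le\alpha$.

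Conversely, every $V$ in (3.2) contains some $u\ne0$ with $u(r)=0$. Integrate Picone's identity
$$bu'^2+(k-\alpha)u^2=b\,(u'-u\phi'/\phi)^2+(bu^2\phi'/\phi)'$$
over $(0,r)$ and $(r,1)$. All boundary terms vanish, so $Q_{(0,1)}(u)\ge\alpha\int_0^1u^2$. This proves the claim.

For $p=1$ we have $\nu=0$ and $J_0'=-J_1$, so $\ell\equiv j_{1,1}^2/4$.

For $1<p<2$, (3.2) shows that $\ell(\kappa)$ is nondecreasing and that $\ell(\kappa)/\kappa$ is nonincreasing. Both are therefore continuous on $(0,\infty)$. The ratio tends to infinity as $\kappa\downarrow0$, because $\ell(0)>0$. Spaces $V$ supported near $1$ show that its limit at infinity is at most $p-1<1$. Hence $\{\kappa\ge0:\ell(\kappa)\ge\kappa\}=[0,\kappa_p]$, with $\kappa_p$ as stated. $\square$

**Proof of Proposition 3.8.** Put $N=\|f\|^2$ and $F(t)=e^{t/2}f(e^t)$. Then $\int_{\mathbb R}F^2=N$ and $P:=\int_{\mathbb R}F'^2=I-N/4$. The function $\psi(y)=\int F(t+y)F(t)\,dt$ satisfies $0\le N-\psi(y)\le Py^2/2$, and $N-\psi(y)\sim Py^2/2$ as $y\to0$.

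Let $Y,Y'$ be independent copies of $\log E$; they have mean $-\gamma$ and variance $\zeta$. With $g=\mathbb E\widetilde f_{n,h}$ and $A=\Gamma(1-h/2)$, dominated convergence gives
$$
\begin{aligned}
\langle g,f\rangle&=\mathbb E[e^{-hY/2}\psi(hY)]=NA-\tfrac12(\zeta+\gamma^2)Ph^2+o(h^2),\\
\|g\|^2&=\mathbb E[e^{-h(Y+Y')/2}\psi(hY-hY')]=NA^2-\zeta Ph^2+o(h^2).
\end{aligned}
$$
Recall that $\log\Gamma(1-t)=\gamma t+\zeta t^2/2+O(t^3)$. It follows that $\|g-f\|^2\sim\gamma^2Ih^2$. With $C=\Gamma(1-h)$, it also follows that
$$(1+C^{-1})A-2=-(\zeta-\gamma^2)h^2/4+O(h^3).$$
Therefore
$$\|g/C-f\|^2-\|g-f\|^2=(C^{-1}-1)\{(1+C^{-1})\|g\|^2-2\langle g,f\rangle\}\sim\gamma(\zeta-\gamma^2)Ih^3 .$$
The integrated variance of $\widetilde f_{n,h}$ is
$$n^{-1}\{2^{h-2}\Gamma(2-h)S/h-\|g\|^2\}\sim S/(4nh).$$
Normalization multiplies it by $C^{-2}=1-2\gamma h+O(h^2)$. Both expansions follow. $\square$

**Verification of Example 2.1(1).** Put $m=1/q$ and $s=x^q/h$, so that $Z_{x,h}-x=h^m(Y^m-s^m)$.

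*Assumption (A1).* As $s\to\infty$, the expansion of ratios of gamma functions gives
$$\mathbb EY^m-s^m=\{mc+m(m-1)/2\}s^{m-1}+O(s^{m-2}),\qquad\mathbb E(Y^m-s^m)^2\sim m^2s^{2m-1}.$$
This proves (2.2). It also gives $|\mathbb EY^m-s^m|\le M(1+s)^{m-1}$ for all $s$, and hence the first bound in (2.1).

Next, $|Y^m-s^m|\le m|Y-s|(Y+s)^{m-1}$, and $\mathbb E(Y-s)^{2j}\le M_j(1+s)^j$ for each integer $j\ge1$. By the Cauchy–Schwarz inequality,
$$\mathbb E(W-1)^{2j}\le M_jh^j(1+x)^{-jq}.$$
Since $W\ge1/(1+x)$, Markov's inequality with $j\ge2/q$ yields
$$\mathbb E[(W-1)^4W^{-2}]\le4\,\mathbb E(W-1)^4+(1+x)^2\,\mathbb P(W<1/2)\le Mh^2 .$$

*Assumption (A2).* Let $g_\sigma$ be the gamma pdf with shape $\sigma$ and unit scale. With $t=y^q/h$ and $\sigma(s)=\rho(s)-m+1\ge1$,
$$K_{x,h}(y)=qh^{-m}\,\frac{\Gamma(\sigma(s))}{\Gamma(\rho(s))}\,g_{\sigma(s)}(t).$$
By Stirling's formula, the gamma ratio is of exact order $(1+s)^{1-m}$, and $\max g_{\sigma(s)}\le M(1+s)^{-1/2}$. Hence
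$$\sup_yK_{x,h}(y)\le M\min(h^{-m},\,h^{-1/2}x^{q/2-1}).$$
Together with Lemma 3.1, this gives $v_h\le Mh^{-1/2}$.

Moreover, $w_h(y)$ lies between two positive constant multiples of
$$\int_0^\infty\{s/(1+s)\}^{m-1}g_{\sigma(s)}(t)\,ds .$$
On $[1,\infty)$, the map $\sigma\mapsto g_\sigma(t)$ is log-concave and bounded by 1. Its values at the integers sum to 1, and its maximum tends to 0 as $t\to\infty$. Comparing the integral with this sum shows that it is bounded, and that it is bounded away from zero for large $t$. For the remaining $t$, restrict the integral to $s\in[1,2]$. We obtain
$$M^{-1}\min(1,t^M)\le w_h(y)\le M.$$

As $t\ge y^q$ and $f$ is bounded, $\mathbb E[w_h(X_1)^{-\delta}]\le M$ for some $\delta>0$. For $n\ge2/\delta$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb EC_{n,h}^{-2}\le\big(\mathbb E[w_h(X_1)^{-2/n}]\big)^n\le\big(\mathbb E[w_h(X_1)^{-\delta}]\big)^{2/\delta}\le M.$$
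Since $\|\widehat f_{n,h}\|^2\le\sup\widehat f_{n,h}\le Mh^{-m}/C_{n,h}$, (A2) follows. $\square$
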